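# Distributionally Robust Optimization under a Covariance Lower Bound: Sharp Thresholds for Redundancy and Approximation

Claude

*Autonomous unpublished manuscript*

The moment model of Delage and Ye (2010) owes its tractability to bounding the second moment matrix from above only. We determine what is lost by omitting the lower bound. Suppose that this matrix must lie between $\gamma_3\Sigma_0$ and $\gamma_2\Sigma_0$, that the support is a polyhedron whose $N$ facets are at least $w$ standard deviations from the nominal mean, and that the cost is a maximum of $K$ affine functions. Put $\rho=\gamma_3(2\ln N+3)/w^2$ and $\theta=\min\{1,\gamma_2K/w^2\}$. If $\rho+\theta\le1$, the lower bound does not change the worst case expected cost. If $\rho\le1$ and the cost is nonnegative, it leaves at least a fraction $\min\{1,(1-\rho)/\theta\}$ of that cost. For all fixed parameter values, improving this approximation factor by any constant is NP-hard, already on the nonnegative orthant. Once $\rho$ may exceed one by a constant, even feasibility is NP-hard. When the moments come from a sample in any closed convex support and $\gamma_3<1\le\gamma_2$, the lower bound is redundant for such costs whenever $w\ge5\sqrt{\gamma_2K}/(1-\gamma_3)$, in every dimension. Finally, ellipsoids are the only convex bodies on which feasible exact moments can always be relaxed to a covariance upper bound without loss for piecewise linear convex costs.

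*Subject classifications:* Programming: stochastic; Analysis of algorithms: computational complexity; Finance: portfolio.

## 1. Introduction

A decision maker often knows the range of an uncertain vector $\xi\in\mathbb R^m$ and has estimates of its first two moments, but knows little else. Following Scarf (1958), she may collect the distributions compatible with this information in a set $\mathcal D$ and solve

$$\text{(DRSP)}\qquad \underset{x\in\mathcal X}{\text{minimize}}\ \Big(\sup_{F\in\mathcal D}\mathbb E_F[h(x,\xi)]\Big).$$

Kuhn et al. (2025) survey this approach. Without support constraints, many such problems can be solved with the mean and covariance prescribed exactly (Popescu 2007). With a constraint as simple as $\xi\ge0$, it is NP-hard to tell whether $\mathcal D$ is empty (Bertsimas and Popescu 2005; see also Dickinson and Gijben 2014). Work on this case has produced completely positive formulations and semidefinite bounds (Natarajan et al. 2011, Unluturk et al. 2026), as well as solutions of bivariate problems (Guo et al. 2023).

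Delage and Ye (2010) avoided the difficulty by keeping only an upper bound on the second moment matrix. Their Remark 1 says two things about the omitted lower bound: it causes computational difficulties, and it should be irrelevant in most applications. Their Proposition 3 proves irrelevance for a portfolio problem with unrestricted support, and their Example 1 offers the model as a relaxation of the NP-hard problem on the orthant. This suggests a question. When the support is restricted, how much is lost by dropping the lower bound, and how much of the loss could an efficient algorithm recover?

Our main result answers both parts for polyhedral supports. Let $\Psi_1$ and $\Psi_2$ be the worst case expected costs without and with the lower bound. For nonnegative costs with $K$ affine pieces, and with $\rho,\theta$ as in the abstract, there are three regimes.

| Regime | Guarantee (Theorem 1) | Limit (Theorem 2) |
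|---|---|---|
| $\rho+\theta\le1$ | $\Psi_2=\Psi_1$ | The boundary cannot be moved by a constant |
| $\rho\le1<\rho+\theta$ | $\Psi_2\ge\frac{1-\rho}{\theta}\Psi_1$ | Any better constant factor is NP-hard |
| $\rho>1$ | None | Feasibility is NP-hard, even for $\rho\le1+\epsilon$ |

Thus, unless P = NP, ignoring the lower bound is an optimal approximation algorithm in terms of these two parameters. Exact moment matching is a special case. We know of no earlier result that gives an approximation threshold for this problem, or that locates its transition from tractable to NP-hard.

The constant $2\ln N$ goes back to the rounding bound of Nemirovski et al. (1999) for quadratic maximization. Hardness of approximation for such maximization problems is studied by Brieden (2002), Guruswami et al. (2016) and Briët et al. (2017), and we borrow the decoding argument of the last two papers. A moment problem has an additional difficulty: the reduction must write down the covariance of a random solution without knowing any solution. We handle it with locally simulatable witnesses, an idea from zero-knowledge proofs (Dwork et al. 1992) that Broadbent and Grilo (2022) applied to quantum marginal problems.

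Section 2 proves the main result, with one step deferred to the appendix. Section 3 gives a dimension-free condition for data-driven problems on general convex supports. Section 4 applies the results to portfolio selection and characterizes the ellipsoidal supports.

## 2. Robust Stochastic Programming with Two-Sided Moment Bounds

Let $\mathcal S\subseteq\mathbb R^m$ be closed and convex, and let $\Sigma_0\succ0$, $\gamma_1\ge0$ and $0<\gamma_3\le\gamma_2$. The set $\mathcal D_1$ of Delage and Ye consists of the distributions on $\mathcal S$ such that

$$(\mathbb E[\xi]-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\mathbb E[\xi]-\mu_0)\le\gamma_1,\qquad \mathbb E[(\xi-\mu_0)(\xi-\mu_0)^{\mathsf T}]\preceq\gamma_2\Sigma_0. \tag{1}$$

Let $\mathcal D_2$ consist of the members of $\mathcal D_1$ that also satisfy

$$\mathbb E[(\xi-\mu_0)(\xi-\mu_0)^{\mathsf T}]\succeq\gamma_3\Sigma_0. \tag{2}$$

With $\gamma_1=0$ and $\gamma_2=\gamma_3=1$, the set $\mathcal D_2$ prescribes the mean and covariance exactly. We suppress the decision $x$ and write $\Psi_i=\sup_{F\in\mathcal D_i}\mathbb E_F[h(\xi)]$, so that $\Psi_2\le\Psi_1$. A cost *has $K$ pieces* if it is a maximum of $K$ affine functions of $\xi$. For such costs and polyhedral $\mathcal S$, the value $\Psi_1$ is computable to any precision in polynomial time (Delage and Ye 2010, Proposition 1 and Remark 3).

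**Definition 1.** The *width* $w$ is the largest radius such that $\mathcal S$ contains $\{\xi:(\xi-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\xi-\mu_0)\le w^2\}$. For a polyhedron with $N$ facets and a cost with $K$ pieces, let

$$\rho=\frac{\gamma_3(2\ln N+3)}{w^2},\qquad \theta=\min\Big\{1,\frac{\gamma_2K}{w^2}\Big\},\qquad \alpha(\rho,\theta)=\min\Big\{1,\frac{1-\rho}{\theta}\Big\}.$$

We assume that $0<w<\infty$. On the orthant, $N=m$ and $w$ is the smallest ratio of a nominal mean to its standard deviation.

### 2.1. Adding Variance within the Support

An affine change of variables gives $\mu_0=0$ and $\Sigma_0=I$; we call these *normalized coordinates*. Write $|\cdot|$ for the Euclidean norm and $A_+$ for the positive part of a symmetric matrix $A$. If $0\preceq C\preceq\gamma_2I$, then $\Delta=(\gamma_3I-C)_+$ satisfies

$$0\preceq\Delta\preceq\gamma_3I,\qquad \gamma_3I\preceq C+\Delta\preceq\gamma_2I. \tag{3}$$

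A *spread* of a random vector $X$ is a vector $X+U$ with $\mathbb E[U\mid X]=0$. Spreading preserves the mean, adds $\mathbb E[UU^{\mathsf T}]$ to the second moment matrix, and cannot decrease the expectation of a convex cost. We seek spreads that add $\Delta$ without leaving $\mathcal S$.

The first lemma is standard; Jiang et al. (2023) exploit the same low-rank structure.

**Lemma 1.** *If $h$ has $K$ pieces, the supremum $\Psi_1$ can be restricted to random vectors $X$ with at most $K$ values. In normalized coordinates these satisfy $\mathbb E|X|^2\le\gamma_2K$.*

*Proof:* Replace $\xi$ by its conditional expectation given the index of the first maximal piece. The new vector lies in $\mathcal S$, has the same mean and a smaller second moment matrix, and has at least the same expected cost. Its second moment matrix has rank at most $K$. □

The second is a probabilistic form of a familiar argument for one quadratic constraint (cf. Sturm and Zhang 2003).

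**Lemma 2.** *Let $X$ take finitely many values, and let $\Delta\succeq0$ satisfy $\operatorname{trace}\Delta\le\mathbb E[(w^2-|X|^2)^+]$. Then $X$ has a spread $X+U$ with $\mathbb E[UU^{\mathsf T}]=\Delta$ such that $|X+U|\le w$ whenever $U\ne0$.*

*Proof:* We may assume $\Delta\neq0$. Assign to each value $z$ of $X$ the matrix

$$\Delta_z=\frac{(w^2-|z|^2)^+}{\mathbb E[(w^2-|X|^2)^+]}\,\Delta. \tag{4}$$

These matrices average to $\Delta$, so it suffices to treat a constant $X=z$ with $r^2:=w^2-|z|^2>0$. For a unit vector $v$, the roots of $|z+tv|^2=w^2$ have product $-r^2$. The mean zero distribution on these two roots therefore has variance $r^2$. Write $\Delta=\sum_i\lambda_iv_iv_i^{\mathsf T}$ with unit vectors $v_i$ and $\lambda_i\ge0$. Take this two-point step along $v_i$ with probability $\lambda_i/r^2$, and otherwise stay at $z$. □

On a polyhedron, the trace can be replaced by a logarithmic multiple of the largest eigenvalue.

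**Lemma 3.** *Let $\mathcal S$ be a polyhedron with $N$ facets that contains $\{|\xi|\le w\}$. Let $X$ take finitely many values in $\mathcal S$, and suppose that*

$$0\preceq\Delta\preceq\frac{\mathbb E[(w^2-|X|^2)^+]}{2\ln N+3}\,I.$$

*Then $X$ has a spread $X+U$ with values in $\mathcal S$ and $\mathbb E[UU^{\mathsf T}]=\Delta$.*

*Proof:* By (4), we may again take $X=z$ with $r^2=w^2-|z|^2>0$. Put $c=r^2/(2\ln N+3)$. Write $\Delta=vv^{\mathsf T}+\Delta'$, where $v=\Delta z/\sqrt{z^{\mathsf T}\Delta z}$, or $v=0$ if $\Delta z=0$. Then $|v|^2\le c$, $0\preceq\Delta'\preceq cI$ and $\Delta'z=0$. Lemma 2 gives a mean zero step $U_1$ that stays in $\mathcal S$ and has second moment matrix $(2\ln N+3)vv^{\mathsf T}$.

Let $n_j$ be the projection of the $j$-th outer facet normal onto $z^\perp$, scaled to unit length unless it vanishes. The point $z+rn_j$ lies in the ball of radius $w$, so it satisfies the $j$-th facet inequality. Consequently $z+u\in\mathcal S$ whenever $u\perp z$ and $\max_j|n_j^{\mathsf T}u|\le r$.

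Let $G\sim\mathcal N(0,\Delta')$. A union bound gives

$$\mathbb E\big[\max_j(n_j^{\mathsf T}G)^2\big]<c\int_0^\infty\min\{1,Ne^{-t/2}\}\,dt=c(2\ln N+2).$$

Define $\lambda>0$ by letting $\lambda^2$ be $\max_j(n_j^{\mathsf T}G)^2$ plus the constant that makes $\mathbb E[\lambda^2]=c(2\ln N+2)$. Let $U_2=rG/\lambda$ under the distribution of $G$ reweighted by $\lambda^2/\mathbb E[\lambda^2]$. This step is symmetric, stays in $\mathcal S$, and has second moment matrix $\frac{2\ln N+3}{2\ln N+2}\Delta'$. Use $U_1$ with probability $1/(2\ln N+3)$ and $U_2$ otherwise. □

### 2.2. Quality of the Relaxation

**Theorem 1.** *Let $\mathcal S$ be a polyhedron with $N$ facets, and suppose that $\rho\le1$. Then $\mathcal D_2\neq\emptyset$, and:*

1. *every nonnegative Borel cost satisfies $\Psi_2\ge(1-\rho)\Psi_1$;*
2. *every cost with $K$ pieces satisfies $\Psi_2\ge\alpha\Psi_1+(1-\alpha)h(\mu_0)$, where $\alpha=\alpha(\rho,\theta)$.*

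*In particular, $\Psi_2=\Psi_1$ for every cost with $K$ pieces if*

$$w^2\ge\gamma_2K+\gamma_3(2\ln N+3). \tag{5}$$

*Proof:* Work in normalized coordinates. Given $F\in\mathcal D_1$, let $C=(1-\rho)\mathbb E_F[\xi\xi^{\mathsf T}]$ and define $\Delta$ as in (3). Lemma 3 with $X=0$ gives a mean zero distribution $F'$ on $\mathcal S$ with second moment matrix $\Delta/\rho$. Then $(1-\rho)F+\rho F'\in\mathcal D_2$. This proves the first statement, and nonemptiness follows by taking $F=\delta_0$.

For the second statement, take $X$ as in Lemma 1. Let $Y=X$ with probability $\alpha$, independently of $X$, and $Y=0$ otherwise. The distribution of $Y$ is in $\mathcal D_1$, and

$$\mathbb E[(w^2-|Y|^2)^+]=w^2-\alpha\,\mathbb E[\min\{|X|^2,w^2\}]\ge w^2(1-\alpha\theta)\ge\gamma_3(2\ln N+3).$$

By (3) and Lemma 3, some spread of $Y$ has its distribution in $\mathcal D_2$. Its expected cost is at least $\alpha\,\mathbb E[h(X)]+(1-\alpha)h(0)$. Finally, (5) implies $\rho+\theta\le1$, and hence $\alpha=1$. □

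**Remark 1.** The guarantee carries over to decisions. Suppose that every $h(x,\cdot)$ is nonnegative with $K$ pieces, that $\rho<1$, and that $x^*$ solves the DRSP under $\mathcal D_1$. Then $\Psi_2(x^*)\le\Psi_1(x^*)\le\Psi_1(x)\le\Psi_2(x)/\alpha$ for every $x\in\mathcal X$.

### 2.3. Complexity of the Two-Sided Moment Problem

If a covariance matrix of order $n$ has diagonal entries at most one, the corresponding Gaussian vector satisfies $\mathbb E\|\zeta\|_\infty^2\le2\ln n+2$. The following result, proved in the appendix, says that it is hard to tell whether another vector with that covariance does better.

**Proposition 1.** *For all fixed $\eta>0$ and $n_0$, there is a polynomial time map from Boolean formulas to rational matrices $\Gamma\succeq0$, of order $n\ge n_0$ and with diagonal entries at most one, that has the following properties.*

1. *If the formula is satisfiable, some mean zero vector $\zeta$ has $\mathbb E[\zeta\zeta^{\mathsf T}]=\Gamma$ and $\|\zeta\|_\infty^2\le\eta\ln n$ almost surely.*
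2. *Otherwise, every square integrable $\zeta$ with values in the range of $\Gamma$ and with $\mathbb E[\zeta\zeta^{\mathsf T}]\succeq\Gamma$ satisfies $\mathbb E\|\zeta\|_\infty^2\ge(2-\eta)\ln n$.*

This yields a converse to each part of Theorem 1.

**Theorem 2.** *Fix rational numbers $\gamma_1\ge0$, $\gamma_2\ge\gamma_3>0$, and $\rho_0,\theta_0,\epsilon\in(0,1]$. The following problems are NP-hard for $\mathcal S=\mathbb R^m_+$ and $\Sigma_0\succ0$.*

1. *Given that $\rho\le1+\epsilon$, decide whether $\mathcal D_2$ is empty.*
2. *Given that $\rho\le\rho_0$ and $\theta\le\theta_0$, and a $K$-piece cost $h(\xi)=(b-\min_{i<K}\xi_i)^+$ with $\Psi_1>0$, distinguish $\Psi_2\ge(1-\epsilon)\Psi_1$ from $\Psi_2\le(\alpha(\rho_0,\theta_0)+\epsilon)\Psi_1$. Here we assume $\alpha(\rho_0,\theta_0)<1-2\epsilon$.*
3. *Given that $\rho\le\rho_0$, distinguish $\sup_{F\in\mathcal D_2}\mathbb P_F(\xi\le\mu_0)\ge1-\epsilon$ from $\sup_{F\in\mathcal D_2}\mathbb P_F(\xi\le\mu_0)\le1-\rho_0+\epsilon$. Here we assume $\rho_0>2\epsilon$.*

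*Proof:* One construction serves for all three problems; for the first, replace $\rho_0$ by $1+\epsilon$. Choose a small rational $\eta>0$, then a large $n_0$, and let $\Gamma$ be given by Proposition 1. Constants hidden in $O(\eta)$ depend only on the parameters fixed in the theorem.

*The instance.* Let $W$ be an integer within distance two of $\sqrt{2(1+\eta)\gamma_3\ln n/\rho_0}$. Put

$$J=\Big\lfloor\frac{\theta_0W^2}{(1+\eta)\gamma_2}\Big\rfloor,\qquad K=J+1,\qquad b=\eta W.$$

For $u=(y,\zeta)\in\mathbb R^J\times\mathbb R^n$, write $\|u\|^2=\|y\|_\infty^2+\|\zeta\|_\infty^2$. Fix a finite set of rational points $(c,s)$ in the unit disc that includes $(1,0)$ and whose convex hull contains the disc of radius $1-\eta$. Let $Au\in\mathbb R^m$ list all the numbers $cy_i+s\zeta_j$, beginning with $y_1,\dots,y_J$. Then $\ln m/\ln n\to1$ as $n\to\infty$, and

$$(1-\eta)\|u\|\le\max_l\,(Au)_l\le\|u\|. \tag{6}$$

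In particular, $A$ is injective. Define

$$\Lambda=\begin{bmatrix}I_J&0\\0&\Gamma\end{bmatrix},\qquad \mu_0=W\mathbf 1,\qquad \Sigma_0=A\Lambda A^{\mathsf T}+I/m.$$

The diagonal entries of $\Sigma_0$ are at most $1+1/m$. Hence $w^2\ge W^2/(1+1/m)$, and for large $n$ we have $\rho\le\rho_0$ and $\theta\le\theta_0$.

*The relaxed value.* On the orthant $h\le b$, and $h>0$ requires $W-\xi_i>(1-\eta)W$ for some $i\le J$. Chebyshev's inequality and a union bound give $\Psi_1\le b(\theta_0+O(\eta))$.

Now let $y^0=W(Je_i-\mathbf 1)/(J-1)$, where $i$ is uniform on $\{1,\dots,J\}$. This vector has mean zero and $\|y^0\|_\infty=y^0_i=W$. With $q=(1-3\eta)\theta_0$ and $n$ large,

$$C:=q\,\mathbb E[y^0y^{0\mathsf T}]=\frac{qW^2}{(J-1)^2}(JI-\mathbf 1\mathbf 1^{\mathsf T})\preceq\gamma_2I.$$

Taking $\xi=\mu_0-A(y^0,0)$ with probability $q$, and $\xi=\mu_0$ otherwise, shows that $\Psi_1\ge bq$. Thus $\Psi_1=b(\theta_0+O(\eta))$.

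*Satisfiable formulas.* Since $J=O(W^2)$, Lemma 3 applied to the cube $[-W,W]^J$ gives, for large $n$, a mean zero vector $y^1$ in this cube with $\eta\,\mathbb E[y^1y^{1\mathsf T}]=(\gamma_3I-C)_+$. Let $\zeta$ be given by part 1 of Proposition 1, and let $\sigma$ be uniform on $\{-1,1\}^m$. Let $\mu_0-\xi$ equal

$$A(y^0,0),\qquad A(y^1,0),\qquad \sqrt{\gamma_3/\eta}\;A(0,\zeta),\qquad \sqrt{\gamma_3/(\eta m)}\;\sigma$$

with respective probabilities $q,\eta,\eta,\eta$, and let it be zero otherwise.

All entries of these vectors are at most $W$, by (6) and because $\gamma_3\ln n\le W^2$. So $\xi\ge0$. The mean is $\mu_0$, and by (3) the covariance lies between $\gamma_3\Sigma_0$ and $\gamma_2\Sigma_0$. Therefore $\mathcal D_2\neq\emptyset$ and $\Psi_2\ge bq=(1-O(\eta))\Psi_1$. The same construction with $q=0$ gives a member of $\mathcal D_2$ with $\mathbb P(\xi=\mu_0)\ge1-3\eta$.

*Unsatisfiable formulas.* Let $\xi$ have a distribution in $\mathcal D_2$. Write $\mu_0-\xi=Au+e$, where $u=(y,\zeta)$ is in the range of $\Lambda$ and $e$ is orthogonal to the range of $A\Lambda$. Both $u$ and $e$ are linear in $\mu_0-\xi$, so (1) and (2) give

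$$\mathbb E|e|^2\le\gamma_2,\qquad \mathbb E[uu^{\mathsf T}]\succeq\gamma_3\Lambda.$$

Part 2 of Proposition 1, applied to $\zeta/\sqrt{\gamma_3}$, yields

$$\mathbb E\|\zeta\|_\infty^2\ge(\rho_0-O(\eta))W^2. \tag{7}$$

On the other hand, $\xi\ge0$ and (6) imply $(1-\eta)\|u\|\le W+|e|$. For large $n$ we have $\sqrt{\gamma_2}\le\eta W$, so $\mathbb E\|u\|^2\le(1+O(\eta))W^2$. Subtracting (7),

$$\mathbb E\|y\|_\infty^2\le(1-\rho_0+O(\eta))W^2.$$

If $\rho_0=1+\epsilon$ and $\eta$ is small, this is impossible. Then $\mathcal D_2$ is empty, which settles the first problem.

If $\rho_0\le1$, note that $h>0$ implies $\|y\|_\infty+|e|>(1-\eta)W$. Markov's inequality gives $\mathbb P(h>0)\le1-\rho_0+O(\eta)$. Hence $\Psi_2/\Psi_1\le(1-\rho_0)/\theta_0+O(\eta)$, which settles the second problem.

Finally, when $\xi\le\mu_0$, applying (6) to $-u$ gives $(1-\eta)\|u\|\le|e|$. Thus

$$(1-\eta)\|u\|\le W\,\mathbb 1\{\xi\not\le\mu_0\}+|e|$$

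almost surely. With (7), this gives $\mathbb P(\xi\not\le\mu_0)\ge\rho_0-O(\eta)$, which settles the third problem. □

**Remark 2.** The instances in parts 2 and 3 are always feasible, by Theorem 1, so their hardness does not come from detecting infeasibility. Those built from unsatisfiable formulas also show, without any complexity assumption, that the factors in Theorem 1 and both leading constants in (5) are asymptotically best possible.

**Example 1 (Chebyshev bounds on the orthant).** Example 1 of Delage and Ye (2010) bounds $\mathbb P(\xi\in\mathcal C)$, for $\xi\ge0$ with known mean and covariance, by maximizing over $\mathcal D_1$. Suppose that every coefficient of variation is at most $\kappa$, and that $\kappa^2(2\ln m+3)\le\rho_0<1$. By Theorem 1, the exact bound is at least $1-\rho_0$ times theirs. By Theorem 2, no polynomial time method guarantees a better constant unless P = NP, even when $\mathcal C$ is a box.

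## 3. The Lower Bound in Data-Driven Problems

Suppose now that $\mu_0$ and $\Sigma_0$ are the mean and covariance of the empirical distribution of a sample in $\mathcal S$. The sample then shows that $\mathcal S$ has room for the required variance. It can replace the Gaussian vector of Lemma 3, which removes all dependence on the dimension and on the number of facets.

**Theorem 3.** *Let $\mathcal S$ be any closed convex set that carries a distribution with mean $\mu_0$ and covariance $\Sigma_0$. Let $\gamma_3<1\le\gamma_2$. If*

$$w\ge\frac{5\sqrt{\gamma_2K}}{1-\gamma_3},$$

*then $\Psi_2=\Psi_1$ for every cost with $K$ pieces.*

*Proof:* Use normalized coordinates and put $\kappa=\sqrt K/w$. Take $X$ as in Lemma 1, let $V$ be the span of its values, and let $\Pi$ be the orthogonal projector onto $V$. The matrix $(\gamma_3\Pi-\mathbb E[XX^{\mathsf T}])_+$ has trace at most $\gamma_3K\le w^2-\gamma_2K$. By Lemma 2, we can replace $X$ by a spread with values in $V\cap\mathcal S$ such that

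$$\gamma_3\Pi\preceq\mathbb E[XX^{\mathsf T}]\preceq\gamma_2\Pi.$$

It remains to add variance in $V^\perp$. Let $Y$ follow the given distribution, and put $Y'=\Pi Y$, $Y''=Y-Y'$ and $\lambda=1+|Y'|/w$. The point $Y''/\lambda$ lies in $\mathcal S$: it equals $Y$ if $Y'=0$, and is otherwise a convex combination of $Y$ and $-wY'/|Y'|$. Let

$$u=\mathbb E[\lambda Y'']/\kappa=\mathbb E\big[|Y'|\,Y''\big]/\sqrt K.$$

The Cauchy–Schwarz inequality gives $|u|\le1$, so $-u\in\mathcal S\cap V^\perp$. Define a measure $\nu$ on $\mathcal S\cap V^\perp$ by

$$\int f\,d\nu=\mathbb E[\lambda^2f(Y''/\lambda)]+\kappa f(-u).$$

Its first moment is zero, and its second moment matrix is $I-\Pi+\kappa uu^{\mathsf T}$. Its total mass satisfies $\bar\nu\le(1+\kappa)^2+\kappa\le1/(1-3\kappa)$.

Let $U$ have distribution $\nu/\bar\nu$ and be independent of $X$. Put $s=(1-|X|/w)^+$. By convexity, $X+tsU\in\mathcal S$ for all $t\in[0,1]$. Moreover,

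$$\frac{\mathbb E[s^2]}{\bar\nu}\ge(1-\sqrt{\gamma_2}\,\kappa)^2(1-3\kappa)\ge1-5\sqrt{\gamma_2}\,\kappa\ge\gamma_3.$$

Choose $t$ so that $t^2\mathbb E[s^2]/\bar\nu=\gamma_3$. The spread $X+tsU$ has second moment matrix

$$\mathbb E[XX^{\mathsf T}]+\gamma_3(I-\Pi+\kappa uu^{\mathsf T}).$$

Since $\gamma_3(1+\kappa)\le1$, this lies between $\gamma_3I$ and $\gamma_2I$. The distribution of the spread is therefore in $\mathcal D_2$. □

**Remark 3.** The dependence on $K$ and $1-\gamma_3$ is of the right order. Take $\gamma_1=0$ and $\gamma_2=1$. Put $\kappa=1-\gamma_3$, $W_1=\sqrt k/\kappa$ and $W_2^2=n/(1-\kappa^2)$, and let

$$\mathcal S=\{(y,z)\in\mathbb R^k\times\mathbb R^n:|y|/W_1+|z|/W_2\le1\}.$$

Distribute mass $\kappa^2$ evenly over the points $(\pm W_1e_i,0)$, and the rest over the points $(0,\pm W_2e_j)$. This gives mean zero and covariance $I$. The cost $\|y\|_\infty$ has $K=2k$ pieces and $\Psi_1=\sqrt k$. Attaining this value forces $|y|=\sqrt k$ almost surely, and hence $\mathbb E|z|^2\le n(1-\kappa)/(1+\kappa)<\gamma_3n$. Since $\mathcal D_2$ is weakly compact, $\Psi_2<\Psi_1$. Yet $w\to\sqrt{K/2}/(1-\gamma_3)$ as $n\to\infty$.

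## 4. Application to Portfolio Optimization

An investor chooses weights $x$ in the unit simplex for $m$ assets with returns $\xi$. She maximizes the worst case expectation of the utility $\min_{k\le K}(a_k\xi^{\mathsf T}x+b_k)$. For each $x$, the negative of this utility has $K$ pieces.

### 4.1. Portfolios with Limited Liability

Limited liability gives the support $\mathcal S=\{\xi\ge-\mathbf 1\}$, a translated orthant. Let $\mu_i>-1$ and $\sigma_i$ be the nominal mean and standard deviation of the $i$-th return. Theorem 1 extends Proposition 3 of Delage and Ye (2010) to this support.

**Corollary 1.** *If $(1+\mu_i)^2/\sigma_i^2\ge\gamma_2K+\gamma_3(2\ln m+3)$ for every $i$, then each portfolio has the same worst case expected utility under $\mathcal D_1$ and $\mathcal D_2$.*

For instance, take 1,000 assets, a utility with ten pieces, and exactly known moments. The condition holds if $\sigma_i\le0.19(1+\mu_i)$ for all $i$, whatever the positive definite correlation matrix. The exact moment problem is then solved by the polynomial time method of Delage and Ye.

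### 4.2. Supports on Which the Relaxation Is Always Exact

Delage and Ye also consider ellipsoidal supports for the returns. For exact moments these need no width condition, and no other convex body has this property.

**Theorem 4.** *Let $\mathcal S$ be compact and convex with nonempty interior, and let $\gamma_1=0$ and $\gamma_2=\gamma_3=1$. The following are equivalent.*

1. *We have $\Psi_2=\Psi_1$ for all piecewise linear convex costs and all $\mu_0$ and $\Sigma_0\succ0$ with $\mathcal D_2\ne\emptyset$.*
2. *The set $\mathcal S$ is an ellipsoid.*

*Proof:* If $\mathcal S$ is an ellipsoid, choose coordinates in which it is the unit ball. Nonemptiness of $\mathcal D_2$ gives $|\mu_0|^2+\operatorname{trace}\Sigma_0\le1$. For $X$ as in Lemma 1, the matrix $\Delta=\Sigma_0-\operatorname{Cov}(X)\succeq0$ therefore has trace at most $1-\mathbb E|X|^2$. Lemma 2 gives a spread of $X$ with distribution in $\mathcal D_2$.

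Now suppose that $\mathcal S$ is not an ellipsoid. We claim that no nonzero polynomial $f$ of degree at most two vanishes on its boundary. Such an $f$ could not vanish at an interior point $p$, since it would then have three zeros on every line through $p$. So we could assume $f(p)<0$. On every line through $p$, the polynomial would be strictly convex and nonpositive exactly on $\mathcal S$. Then $\mathcal S=\{f\le0\}$ would be an ellipsoid.

By the claim, there are boundary points $z_1,\dots,z_L$ whose moment vectors $(1,z_l,z_lz_l^{\mathsf T})$ span the space of all moments of order at most two. Let $X$ be uniform on these points. Choose a nonzero outer normal $n_l$ at each $z_l$, and a vector $v$ with $n_l^{\mathsf T}v\ne0$ for all $l$. Put

$$\mu_0=\mathbb E[X],\qquad \Sigma_0=\operatorname{Cov}(X)+\delta vv^{\mathsf T}\succ0.$$

For small $\delta>0$, a perturbation of the uniform weights has exactly these moments, so $\mathcal D_2\ne\emptyset$. The distribution of $X$ is in $\mathcal D_1$.

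If statement 1 held, we would have $\max_{F\in\mathcal D_2}\mathbb E_F[h]\ge\mathbb E[h(X)]$ for every piecewise linear convex $h$. The set $\mathcal D_2$ is convex and weakly compact. The minimax theorem (Sion 1958) would then give a single $F\in\mathcal D_2$ with $\mathbb E_F[h]\ge\mathbb E[h(X)]$ for all such $h$, and by approximation for all convex $h$. By Strassen (1965), this condition means that $F$ is the distribution of a spread $X+U$.

Here $\mathbb E[UU^{\mathsf T}]=\delta vv^{\mathsf T}$, so $U$ is parallel to $v$. Given $X=z_l$, the variable $n_l^{\mathsf T}U$ is nonpositive with mean zero, so it vanishes. Hence $U=0$, a contradiction. □

## Appendix. Proof of Proposition 1

We use two published results.

* **The PCP theorem** (Arora et al. 1998; see Håstad 2001 for this form). There is a constant $c_0>0$ and a polynomial time map from Boolean formulas to 3-CNF formulas, with three distinct variables per clause, that preserves satisfiability. In the image of an unsatisfiable formula, every assignment violates at least a fraction $c_0$ of the clauses.
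* **The parallel repetition theorem** (Raz 1998). If a two-prover one-round game has value at most $1-c$ and at most $s$ possible answers, its $t$-fold repetition has value at most $\lambda^t$, where $\lambda=\lambda(c,s)<1$.

We start from the 3-CNF formula. Let $\epsilon\le1/3$ be the reciprocal of a large integer, to be chosen in terms of $\eta$, and put $\tau=\epsilon^5$.

**Step 1: Checks with known pairwise statistics.** Replace each variable $x$ by three *shares* $x^1,x^2,x^3\in\mathbb F_2$, whose sum represents $x$. A clause on $x,y,z$ is satisfied exactly when $(x+b_1)(y+b_2)(z+b_3)=0$, for suitable constants $b_i\in\mathbb F_2$.

For each clause, take the complete graph on the 27 triples in $\{1,2,3\}^3$ and place a new bit, called a *mask*, on each edge. At the vertex $(i,j,l)$ impose the *check*

$$(x^i+b_1)(y^j+b_2)(z^l+b_3)=\text{the sum of the 26 incident masks}.$$

This masking is the private summation scheme of Chaum (1988). We identify a check $c$ with its set of 29 bits, and write $\Omega_c$ for its $2^{28}$ solutions. Adding the 27 checks of a clause gives the equation of that clause. So in the unsatisfiable case, every assignment violates at least a fraction $c_0/27$ of all checks.

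In the satisfiable case, fix a satisfying assignment. Independently for each variable, choose its shares uniformly subject to their sum. Then, independently for each clause, choose its masks uniformly subject to its checks. This is possible because a parity system on a connected graph is solvable whenever the prescribed parities sum to zero.

The restriction of this random assignment to any two checks is uniform on their joint solutions. Indeed, two checks contain at most two shares of each variable, so the shares they contain are independent and uniform. Fix all shares. Any values of the masks in the two checks that satisfy those checks extend to the other masks in equally many ways, since deleting two vertices leaves a connected graph. The number of such values does not depend on the shares.

Hence the probability of seeing $\omega\in\Omega_c$ and $\omega'\in\Omega_{c'}$ is

$$p(c,\omega;c',\omega')=\begin{cases}2^{-28}\,\mathbb 1\{\omega=\omega'\},&c=c',\\[2pt] 2^{|c\cap c'|-56}\,\mathbb 1\{\omega,\omega'\text{ agree on }c\cap c'\},&c\ne c'.\end{cases}$$

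We define the matrix $p$ by this expression for every formula, satisfiable or not.

Call a set $S$ of bits *small* if it contains at most one mask, and let $\chi_S(\omega)=(-1)^{\sum_{\beta\in S}\omega(\beta)}$. On $\Omega_c$, the shares together with any 25 masks are uniformly distributed. So the characters of the small subsets of $c$ are orthogonal; let $\Pi_c$ be the projector onto their span. Put $\phi_S(c,\omega)=2^{-28}\chi_S(\omega)$ if $S\subseteq c$, and $\phi_S(c,\omega)=0$ otherwise. Since $c\cap c'$ is small whenever $c\ne c'$,

$$p=\sum_{S\text{ small}}\phi_S\phi_S^{\mathsf T}+2^{-28}\bigoplus_c(I-\Pi_c)\succeq0.$$

Fix a bit $\beta$ and $s\in\mathbb F_2$. For $f$ in the range of $p$, the sum

$$\sum_{\omega\in\Omega_c:\ \omega(\beta)=s}f(c,\omega)\quad\text{is the same for all checks }c\ni\beta. \tag{8}$$

To see this, write the indicator of $\omega(\beta)=s$ as $(\chi_\emptyset+(-1)^s\chi_{\{\beta\}})/2$. For $f=\phi_S$, the sum equals $(\mathbb 1\{S=\emptyset\}+(-1)^s\mathbb 1\{S=\{\beta\}\})/2$. For $f$ in the range of the block diagonal term, it equals zero.

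**Step 2: Repetition.** We use the smoothing construction of Khot (2002), with constants $t\le T$ chosen below. Let $\mathcal V$ be the set of $T$-tuples of checks. A tuple $v$ has the label set $\Omega_v=\prod_i\Omega_{v_i}$, of size $R=2^{28T}$. The matrix $P=p^{\otimes T}\succeq0$ is indexed by pairs $(v,\omega)$, and its diagonal blocks are $I/R$.

Consider the following random test. Choose $v$ uniformly, together with a uniform $t$-subset $\mathcal I$ of its coordinates. For each $i\in\mathcal I$, choose a uniform bit $\beta_i\in v_i$ and then a uniform check $v_i'\ni\beta_i$. For $i\notin\mathcal I$, let $v_i'=v_i$. Let $\pi$ on $\Omega_v$, and $\pi'$ on $\Omega_{v'}$, record $\omega_i(\beta_i)$ for $i\in\mathcal I$ and all of $\omega_i$ for $i\notin\mathcal I$. The test has four properties.

* (a) It is symmetric in $v$ and $v'$, because all checks have the same size. The fibers of $\pi$ and $\pi'$ have size $D=2^{27t}$.
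* (b) Given $v$, two distinct labels have the same image under $\pi$ with probability at most $t/T$. Indeed, a fixed coordinate in which they differ must fall in $\mathcal I$.
* (c) For $f$ in the range of $P$, the sums of $f(v,\cdot)$ and $f(v',\cdot)$ over corresponding fibers are equal. This follows from (8) for tensor products, and then by linearity.
* (d) In the unsatisfiable case, any two labelings $\ell,\ell'$ of $\mathcal V$ satisfy $\pi(\ell(v))=\pi'(\ell'(v'))$ with probability at most $\lambda^t$, for an absolute constant $\lambda<1$.

For (d), consider the game in which one prover gives a solution of a random check, the other gives the value of a random bit of that check, and they win if they agree. Its value is at most $1-c_0/(27\cdot29)$. After conditioning on $\mathcal I$ and $(v_i)_{i\notin\mathcal I}$, the labelings define a strategy for the $t$-fold repetition, in which the second prover samples $v'$.

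Choose $t$ with $\lambda^t\le\tau^5/32$, and then $T$ with $(16D^2/\tau^2)^2\,t/T\le\tau/2$.

We regard a vector $f$ in the range of $P\otimes I_k$ as a family of blocks $f(v,\omega)\in\mathbb R^k$, and write $f_v=(f(v,\omega))_\omega$. Call $v$ *peaked* if $|f(v,\omega)|\ge\tau$ for some $\omega$. The next argument follows Guruswami et al. (2016) and Briët et al. (2017, Section 3.3).

**Lemma 4.** *Suppose that the formula is unsatisfiable, that $f$ is in the range of $P\otimes I_k$, and that $|f_v|\le1$ for all $v$. Then at most a fraction $\tau$ of the tuples are peaked.*

*Proof:* Let $H_v$ and $M_v$ be the sets of labels whose blocks have norm at least $\tau/2$ and $\tau/(4D)$, respectively. Their sizes are at most $4/\tau^2$ and $16D^2/\tau^2$. By (a) and (b), with probability at least $1-\tau/2$, the map $\pi$ is injective on $M_v$ and $\pi'$ is injective on $M_{v'}$.

Suppose that this happens and that $|f(v,\omega)|\ge\tau$. The other blocks in the fiber of $\omega$ have total norm at most $\tau/4$, so the fiber sum has norm at least $3\tau/4$. By (c), the same holds at $v'$. That fiber contains at most one element of $M_{v'}$, so it contains an element of $H_{v'}$.

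Now choose each $\ell(v)$ and $\ell'(v)$ independently and uniformly from $H_v$, or arbitrarily if $H_v$ is empty. If $\varphi$ is the fraction of peaked tuples, (d) gives $(\varphi-\tau/2)\tau^4/16\le\tau^5/32$. Hence $\varphi\le\tau$. □

**Step 3: A covering with the right exponent.** As in Feige (1998), a sharp logarithmic constant comes from a gadget much larger than the underlying game. Let $\mathcal B$ be the set of $b=(b_1,\dots,b_R)\in(\mathbb R^k)^R$ such that $|b_\omega|\le\epsilon$ for all $\omega$ and $|b|\le1/\epsilon$.

**Lemma 5.** *For fixed $\epsilon$ and $R$, one can construct in time $2^{O(k)}$ a list $\mathcal A$ of rational points of $(\mathbb R^k)^R$, each with all blocks in the unit ball, such that*

$$\ln|\mathcal A|\le\frac{k}{2\epsilon^2(1-\epsilon^2)}+O(\ln k),\qquad \max_{a\in\mathcal A}a^{\mathsf T}b\ge|b|^2-\epsilon^3\quad\text{for all }b\in\mathcal B.$$

*Proof:* Put $\delta=\epsilon^3/(4R)$. Let $\mathcal G$ be the set of points of the unit ball of $\mathbb R^k$ whose coordinates are multiples of $1/\lceil\sqrt k/\delta\rceil$. Rounding coordinates toward zero maps the ball into $\mathcal G$, moves points by at most $\delta$, and does not increase norms. The ball has volume at most $(2\pi e/k)^{k/2}$, so $|\mathcal G|=2^{O(k)}$. The set $\mathcal G$ can be listed coordinate by coordinate.

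Let $a$ be uniform in the unit ball and let $|y|\le1/2$. The set $\{a:a^{\mathsf T}y\ge|y|^2\}$ contains a cone of height at least $1/2$ over a $(k-1)$-dimensional ball of radius $\sqrt{1-|y|^2}$. The unit ball in dimension $k$ has at most twice the volume of the one in dimension $k-1$. Thus

$$\mathbb P(a^{\mathsf T}y\ge|y|^2)\ge(1-|y|^2)^{k/2}/(4k).$$

Say that $a\in\mathcal G^R$ *covers* $b\in\mathcal B\cap\mathcal G^R$ if $a^{\mathsf T}b\ge|b|^2-R\delta$. Rounding $R$ independent uniform points gives an $a$ that covers any given $b$ with probability at least

$$(4k)^{-R}\prod_\omega(1-|b_\omega|^2)^{k/2}\ \ge\ p_0:=(4k)^{-R}\exp\Big(-\frac{k}{2\epsilon^2(1-\epsilon^2)}\Big).$$

The greedy algorithm therefore covers $\mathcal B\cap\mathcal G^R$ with at most $1+p_0^{-1}R\ln|\mathcal G|$ points. For an arbitrary $b\in\mathcal B$, let $a$ cover its rounding $b'$. Then $a^{\mathsf T}b\ge|b'|^2-2R\delta\ge|b|^2-4R\delta$. □

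**Step 4: The matrix $\Gamma$.** Let $k$ be $\lceil\log_2|\mathcal V|\rceil$ plus a sufficiently large constant. Take $\mathcal A$ from Lemma 5, and repeat its entries if necessary so that $|\mathcal A|\ge3^{k/\epsilon}$. Then $n=|\mathcal V||\mathcal A|$ is at least $n_0$, is polynomial in the size of the formula, and satisfies

$$\frac k\epsilon\le\ln n\le(1+O(\epsilon))\frac{k}{2\epsilon^2}. \tag{9}$$

Number the labels of each tuple from 1 to $R$, and define

$$(Bf)_{v,a}=a^{\mathsf T}f_v\quad(v\in\mathcal V,\ a\in\mathcal A),\qquad \Gamma=B(P\otimes I_k)B^{\mathsf T}.$$

The matrix $\Gamma$ is rational, positive semidefinite, and computable in polynomial time. Its diagonal entries are $|a|^2/R\le1$.

Suppose that the formula is satisfiable. Draw $T$ independent random assignments as in Step 1, and let $\ell(v)_i$ be the restriction of the $i$-th assignment to $v_i$. For an independent uniform $\sigma\in\{-1,1\}^k$, put $f(v,\omega)=\mathbb 1\{\omega=\ell(v)\}\sigma$. Then $\mathbb E[ff^{\mathsf T}]=P\otimes I_k$, so $\zeta=Bf$ has mean zero and covariance $\Gamma$. Each entry of $\zeta$ has the form $a_{\ell(v)}^{\mathsf T}\sigma$. By (9), $\|\zeta\|_\infty^2\le k\le\epsilon\ln n$.

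Suppose that the formula is unsatisfiable. Lemma 5 with $b=\epsilon f_v/|f_v|$ shows that, for all $f$ and $v$,

$$\|Bf\|_\infty\ge\epsilon(1-\epsilon)|f_v|.$$

In particular, $B$ is injective. Take a nonzero $f$ in the range of $P\otimes I_k$, scaled so that $\|Bf\|_\infty=\epsilon(1-\epsilon)$. Then $|f_v|\le1$ for all $v$.

If $v$ is not peaked, then $|f_v|\le\epsilon^2$. Otherwise $b=f_v/(\epsilon|f_v|)$ would belong to $\mathcal B$, and Lemma 5 would give

$$\|Bf\|_\infty\ge\epsilon|f_v|(\epsilon^{-2}-\epsilon^3)>\epsilon(1-\epsilon).$$

By Lemma 4, the average of $|f_v|^2$ over $\mathcal V$ is therefore at most $\epsilon^4+\epsilon^5$. Undoing the scaling, every $f$ in the range of $P\otimes I_k$ satisfies

$$\|Bf\|_\infty^2\ge\frac{(1-\epsilon)^2}{(1+\epsilon)\epsilon^2}\cdot\frac{|f|^2}{|\mathcal V|}. \tag{10}$$

Finally, let $\zeta$ be as in part 2 of the proposition. Since $B$ is injective, $\zeta=Bf$ for a random $f$ in the range of $P\otimes I_k$ with $\mathbb E[ff^{\mathsf T}]\succeq P\otimes I_k$. Taking traces gives $\mathbb E|f|^2\ge k|\mathcal V|$. By (9) and (10),

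$$\mathbb E\|\zeta\|_\infty^2\ge(2-O(\epsilon))\ln n.$$

Choosing $\epsilon$ small enough in terms of $\eta$ completes the proof. □
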